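# On the number of variables that can be fixed in Quadratic Unconstrained Binary Optimization with Gaussian coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Quadratic Unconstrained Binary Optimization (QUBO) one optimizes a quadratic form over $\{0,1\}^N$. A common preliminary step is to fix the variables whose optimal value looks certain. For random instances, Isopi, Scoppola and Troiani conjectured that the row sums of the matrix of coefficients determine a positive fraction of the optimizer.

We find how far variable fixing can go when the coefficients are independent standard Gaussians. Row sums fix $N^{\alpha+o(1)}$ variables without error, where $\alpha$ is the limiting proportion of ones in the optimizer (numerically about $0.624$). Given also unlimited computing time and a noisy copy of the whole matrix, with a noise level independent of $N$, the best possible number is $N^{\theta+o(1)}$. The exponent $\theta$ is given by a variational formula and stays bounded away from $1$ as the noise level tends to zero. For $\theta<b<1$, the least number of errors made in fixing $N^b$ variables is $N^{(b-\theta)/(1-\theta)+o(1)}$. These statements hold with probability tending to one.

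## 1 Introduction

Let $J$ be an $N\times N$ matrix of independent standard Gaussian random variables and set
$$H(J,\eta)=\frac1{\sqrt N}\sum_{1\le i,j\le N}J_{i,j}\eta_i\eta_j,\qquad \eta\in\{0,1\}^N .$$
This function is both the objective of a random QUBO instance and the Hamiltonian of a mean field lattice gas.

In combinatorial optimization, instances are often reduced by fixing some of the variables, either through logical tests [5] or because many good solutions agree on them [8]. One wrong assignment removes the optimum from the reduced problem. It is therefore natural to ask how many variables can be fixed with no error at all.

For random QUBO the evidence suggests that there are many. Boettcher [1] observed that most variables follow the sign of their row sum, especially when that sum is large. Isopi, Scoppola and Troiani [6] proved concentration and universality of the optimal value and studied the optimizer numerically. They conjectured [6, Section 3.3] that, for some $\lambda_0>0$, each of the $\lambda_0N$ rows with the smallest sums belongs to the minimizer with probability $1-o(1)$, and symmetrically for the maximizer.

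In statistical mechanics, the free energy of this model was computed by Panchenko [10]. The ground state energy at fixed density was obtained by Jagannath and Sen [7] and by Gamarnik, Jagannath and Sen [4]. For Ising spins, recovery of a ground state from noisy couplings was studied in [9]. Also for Ising spins, Chen, Handschy and Lerman [3] found the overlap between the ground states of two correlated instances, which is the rigorous result closest to ours. An overlap, however, does not see $o(N)$ variables. Nor does an overlap below the maximal one exclude a positive fraction of variables that never change.

In this paper we prove a lower bound on the number of errors made by every rule that sees the row sums and a noisy copy of $J$, and we construct rules that match it. The number of variables that can be fixed correctly is a power of $N$. For row sums alone, the exponent equals the density of the optimizer. Further information raises the exponent, but it stays bounded away from $1$ however small the fixed noise level is.

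Section 2 states the results and Section 3 describes the exponent. The proofs are in Section 4, and Section 5 lists open problems. The variables are also called sites, and "w.h.p." means with probability tending to $1$ as $N\to\infty$.

## 2 Main results

The coefficients are independent standard Gaussians throughout. Let $\eta^{\max}$ be the almost surely unique maximizer of $H$. The results for the minimizer follow on replacing $J$ with $-J$. Set
$$A=\frac{J+J^T}{\sqrt{2N}},\qquad r=A\mathbf 1,$$
so that $r$ is the normalized vector of row sums considered in [6]. We write $|\eta|=\sum_i\eta_i$. The limit in probability of $|\eta^{\max}|/N$ is denoted by $\alpha\in(0,1)$ (see Proposition 4.3). The simulations of [6] give $\alpha\approx0.624$.

**Definition 2.1.** Let $t\in[0,1)$, let $J'$ be an independent copy of $J$, and set $Y=\sqrt t\,J+\sqrt{1-t}\,J'$. A *rule of precision $t$* is a measurable function of $r$, $Y$ and independent randomness that returns a set of sites and a value in $\{0,1\}$ for each of them. An *error* is a returned site whose value differs from that of $\eta^{\max}$.

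No bound is placed on the running time. A rule of precision $0$ sees only the row sums.

**Theorem 2.2.** *There is a function $\theta:[0,1)\to(0,1)$, given by (3.4), with the following properties. Fix $t\in[0,1)$, $b\in(0,1)$ and $\varepsilon>0$, and set*
$$d=\frac{b-\theta(t)}{1-\theta(t)} .$$

*(a) If $b>\theta(t)$, every rule of precision $t$ that fixes $\lfloor N^b\rfloor$ variables makes at least $N^{d-\varepsilon}$ errors w.h.p.*

*(b) Some rule of precision $t$ fixes $\lfloor N^b\rfloor$ variables and makes at most $N^{d+\varepsilon}$ errors w.h.p. In particular, if $b<\theta(t)$, there is such a rule that makes no error w.h.p.*

*(c) The function $\theta$ is strictly increasing, $\theta(0)=\alpha$, and*
$$\theta_*:=\lim_{t\uparrow1}\theta(t)<1 .$$

With $J$ known exactly, all $N$ variables can be fixed. By (c), an arbitrarily small fixed noise reduces this number to at most $N^{\theta_*}$. The three parts are proved in Sections 4.1, 4.2 and 4.3. For $t>0$ the rule in (b) solves auxiliary QUBO instances and is not efficient. For $t=0$ it only sorts the row sums, which gives the following.

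**Corollary 2.3.** *Let $D_N(b)$ be the number of sites with $\eta^{\max}_k=0$ among the $\lfloor N^b\rfloor$ sites with the largest row sums. If $0<b<\alpha$, then $D_N(b)=0$ w.h.p. If $\alpha<b<1$, then*
$$\frac{\log D_N(b)}{\log N}\longrightarrow\frac{b-\alpha}{1-\alpha}\quad\text{in probability.}$$
*The first exception therefore has rank $N^{\alpha+o(1)}$. The same holds for the sites with $\eta_k^{\max}=1$ among those with the smallest row sums.*

The estimate behind Theorem 2.2(a) also applies on the linear scale.

**Theorem 2.4.** *For every $t\in[0,1)$ and $\lambda\in(0,1]$ there is $c_0>0$ such that every rule of precision $t$ that fixes $\lfloor\lambda N\rfloor$ variables makes at least $c_0N$ errors w.h.p.*

Taking $t=0$ shows that, for Gaussian coefficients, the number $\lambda_0$ conjectured in [6] does not exist.

Finally, the lower bound applies to methods that read $J$ exactly, if they use Lipschitz scores and are required to be correct with a margin.

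**Corollary 2.5.** *Let $s_1,\dots,s_N$ be real functions of $J$, each $K$-Lipschitz for the Euclidean norm of $\mathbb R^{N\times N}$, with $K$ independent of $N$. For all $\varepsilon,\delta>0$, the probability that both of the following hold tends to zero:*

*(i) at least $N^{\theta_*+\varepsilon}$ sites have $s_k\ge\delta\sqrt{\log N}$;*

*(ii) $\eta^{\max}_k=1$ at every site with $s_k\ge0$.*

For example, start from $x=\mathbf 1$ and perform a bounded number of updates $x\mapsto f(Ax)$, with $f$ bounded, Lipschitz and applied entrywise. Use as scores the entries of the final $Ax$ minus a deterministic threshold. These scores are Lipschitz on the set $\{\|A\|\le3\}$, which has probability $1-o(1)$, so the corollary applies to their Lipschitz extensions.

## 3 The exponent

For $a\in(0,1]$, let $\mathcal U_a$ be the set of nonnegative, nondecreasing, right-continuous and integrable functions on $[0,a)$. Let $B$ be a standard Brownian motion. For $\gamma\in\mathcal U_a$ set
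$$\Phi_\gamma(s,x)=\sup_w\mathbb E\Big[\Big(x+B_a-B_s+\int_s^a\gamma w\Big)_+-\frac12\int_s^a\gamma w^2\Big],\tag{3.1}$$
where $w$ ranges over progressively measurable processes with values in $[0,1]$. For $a<1$ define
$$\mathcal P_a(\gamma,x)=\Phi_\gamma(0,x)-ax-\frac12\int_0^as\gamma(s)\,ds,\qquad e(a)=\inf_{\gamma\in\mathcal U_a,\ x\in\mathbb R}\mathcal P_a(\gamma,x).\tag{3.2}$$

We use two known facts.

**(F1)** If $\varepsilon_N\to0$ slowly enough, the maximum of $H/(\sqrt2N)$ over configurations with $\big||\eta|/N-a\big|<\varepsilon_N$ converges almost surely to $e(a)$ [7, Theorem 1.2]. The atom at $a$ allowed in [7] is absorbed in $x$. Moreover, the infimum in (3.2) is attained. This follows from [4, Theorem 2.1] with $\rho=a$ and $q=a^2$, where the functional is, up to normalization, a convex combination of two copies of $\mathcal P_a$.

**(F2)** The function $\Phi_\gamma$ is convex in $x$ and is the weak solution of
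$$\partial_s\Phi+\tfrac12\big(\partial_{xx}\Phi+\gamma(\partial_x\Phi)^2\big)=0,\qquad\Phi(a,x)=x_+ .$$
Its derivatives in $x$ are continuous and bounded on $[0,s]\times\mathbb R$ for each $s<a$. This is [3, Proposition 2 and Theorem 5], stated there for the solution $\widehat\Phi$ with terminal condition $|x|$. The two are related by $\Phi_\gamma(s,x)=\frac12\widehat\Phi_{\gamma/2}(s,x+D/2)+x/2+D/8$, where $D=\int_s^a\gamma$.

**Lemma 3.1.** *The function $e$ has a unique maximizer $\alpha\in(0,1)$. Let $(\gamma,x_*)$ minimize $\mathcal P_\alpha$, and put $p=\partial_x\Phi_\gamma$ and $q_*=\inf\{s:\gamma(s)>0\}$. Then $\alpha^2<q_*<\alpha$. For $v\in[0,q_*]$ let*
$$\psi(v)=\mathbb E\big[p(q_*,x_*+Z_1)\,p(q_*,x_*+Z_2)\big],$$
*where $(Z_1,Z_2)$ is centered Gaussian with variances $q_*$ and covariance $v$. For each $t\in[0,1)$ the equation*
$$q=\psi\big((1-t)\alpha^2+tq\big)\tag{3.3}$$
*has a unique solution $q(t)$ in $[0,q_*]$. It lies in $(\alpha^2,q_*)$ and increases with $t$.*

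The proof is in Section 4.3. The exponent in Theorem 2.2 is
$$\theta(t)=\frac{(1-t)\alpha^2+t\,q(t)}{\alpha}.\tag{3.4}$$

**Remark 3.2.** Heuristically, the local field $(A\eta^{\max})_k$ behaves like a Gaussian of variance $\alpha$, and a fraction $\theta$ of this variance can be predicted from $r$ and $Y$. On the best $N^b$ sites the predicted part has size $\sqrt{2\alpha\theta(1-b)\log N}$. The remaining part reaches $\sqrt{2\alpha(1-\theta)b\log N}$ with the opposite sign. The two are equal at $b=\theta$. The difficulty is that the optimizer and the selected sites both depend on the couplings that produce these fields.

## 4 Proofs

We begin with the notation and three statements used in all the proofs. Fix $t$, and write
$$\theta=\theta(t),\qquad v=\alpha\theta\in(0,\alpha),\qquad\Lambda=\sqrt{\log N},\qquad\eta=\eta^{\max},\qquad h=A\eta .$$
A generic configuration is denoted by $\omega$, and $\mathcal E(\omega)=\frac12\langle\omega,A\omega\rangle=H(J,\omega)/\sqrt2$. We write $\operatorname{av}_T(y)=|T|^{-1}\sum_{k\in T}y_k$, omitting $T$ when it contains all sites.

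The matrix $A$ is a GOE matrix, so $\|A\|\le3$ outside an event of exponentially small probability. When $\|A\|\le3$,
$$|\mathcal E(\omega)-\mathcal E(\omega')|\le3\sqrt\delta\,N\quad\text{if $\omega,\omega'$ differ in at most $\delta N$ sites},\tag{4.1}$$
$$(2\eta_k-1)h_k\ge A_{k,k}/2\ge-2\quad\text{for all }k.\tag{4.2}$$
The first inequality in (4.2) says that changing $\eta_k$ does not increase $\mathcal E$.

Let $\mathcal Y$ be the $\sigma$-field generated by $r$, $Y$ and the randomness of the rule. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We have $A=\sqrt t\,(Y+Y^T)/\sqrt{2N}+\sqrt{1-t}\,W$, where $W$ is a GOE matrix independent of $Y$. Given $Y$, knowing $r$ amounts to knowing $W\mathbf 1$. This vector determines $W-\Pi W\Pi$ and is independent of $\Pi W\Pi$. Hence
$$A=A_0+\sqrt{1-t}\,\Pi W\Pi,$$
with $A_0$ measurable with respect to $\mathcal Y$ and $\Pi W\Pi$ independent of $\mathcal Y$.

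Replacing $W$ in this formula by independent copies gives the *replicas* $A^1,A^2,\dots$, with the corresponding $\mathcal E^\ell,\eta^\ell,h^\ell$. Given $\mathcal Y$, they are independent copies of $A$. Their joint law is centered Gaussian and is invariant under simultaneous conjugation by any orthogonal matrix that fixes $\mathbf 1$. For deterministic $x,x'$,
$$N\,\mathbb E\big[(A^\ell x)(A^{\ell'}x')^T\big]=\langle x,x'\rangle\mathrm{Id}+x'x^T-(1-t)\mathbb 1_{\{\ell\ne\ell'\}}\big(\langle\Pi x,\Pi x'\rangle\Pi+\Pi x'x^T\Pi\big).\tag{4.3}$$
Accordingly, to vectors $x^1,\dots,x^m$ we associate the matrix $\Sigma=\Sigma(x)$ with entries
$$\Sigma_{\ell\ell}=\frac{\|x^\ell\|^2}N,\qquad\Sigma_{\ell\ell'}=t\,\frac{\langle x^\ell,x^{\ell'}\rangle}N+(1-t)\operatorname{av}(x^\ell)\operatorname{av}(x^{\ell'})\quad(\ell\ne\ell').$$

The first lemma shows that, once the sites of $T$ are forced to a common value, the differences between their fields are exactly Gaussian.

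**Lemma 4.1.** *Let $T$ be a deterministic set of sites and $c\in\{0,1\}$. Let $\zeta^\ell$ maximize $\mathcal E^\ell$ among configurations equal to $c$ on $T$. Conditionally on $\zeta^1,\dots,\zeta^m$, the array*
$$(A^\ell\zeta^\ell)_k-\operatorname{av}_T(A^\ell\zeta^\ell),\qquad k\in T,\ \ell\le m,$$
*has the law of $Z_k^\ell-\operatorname{av}_T(Z^\ell)$, where the vectors $Z_k\in\mathbb R^m$ are independent with law $\mathcal N(0,\Sigma(\zeta))$.*

*Proof.* Let $U$ be the orthogonal projection onto the vectors supported on $T$ with zero sum, and let $V=\mathrm{Id}-U$. The orthogonal matrix $V-U$ fixes $\mathbf 1$. Conjugation by it preserves each $VA^\ell V$ and changes the sign of each $UA^\ell V$. These two Gaussian families are therefore uncorrelated, hence independent.

Every configuration that is constant on $T$ satisfies $V\omega=\omega$. Thus $\zeta^\ell$ is a function of $VA^\ell V$, while the array in the statement is $UA^\ell V\zeta^\ell$. By (4.3), its conditional covariance is $\Sigma_{\ell\ell'}(\zeta)\,U$. ∎

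The second lemma bounds the fields of the optimizers from above.

**Lemma 4.2.** *Fix $L\ge1$, $\kappa>0$, $\sigma>\sigma_0>0$, real numbers $\beta_\ell,\beta'_\ell$ and values $c_\ell\in\{0,1\}$. Let $S$ be a deterministic set of sites. For each $\ell\le L$, let $\zeta^\ell$ be either $\eta^\ell$ or the maximizer of $\mathcal E^\ell$ among configurations vanishing on $S$, the choice being deterministic. Set*
$$x^\ell=\beta_\ell\zeta^\ell+\beta_\ell'\mathbf 1,\qquad y=\sum_{\ell\le L}A^\ell x^\ell,\qquad I=\{k\in S:\zeta^\ell_k=c_\ell\text{ for all }\ell\}.$$
*Suppose that $\sum_{\ell,\ell'}\Sigma_{\ell\ell'}(x)\le\sigma_0^2$ w.h.p. Then w.h.p. either $|I|<\kappa N$, or every nonempty $T\subset I$ satisfies*
$$|\operatorname{av}_T(y)|\le\sigma\sqrt{2\log(N/|T|)}+(\log N)^{1/4}.$$

*Proof.* Write the replicas as a linear image of a standard Gaussian vector, and let $\mathcal F$ be generated by $\zeta^1,\dots,\zeta^L$. Up to null sets, each atom of $\mathcal F$ is defined by linear inequalities and so is convex. Consider an atom on which $|I|\ge\kappa N$ and $\sum\Sigma_{\ell\ell'}(x)\le\sigma_0^2$.

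Permutations of $I$ preserve the atom and the Gaussian law. Hence $\mu=\mathbb E[y_k\mid\mathcal F]$ is the same for all $k\in I$, and $\kappa N\mu^2\le\mathbb E[\|y\|^2\mid\mathcal F]$. Since $\mathbb E\|y\|^2=O(N)$, the variable $\mu$ is bounded in probability on the union of these atoms.

On the atom, $y_k$ is a linear functional. By (4.3), its variance under the unconditioned law is at most $\sigma_1^2=\sigma_0^2+O(1/N)$. The Brascamp–Lieb inequality [2, Theorem 5.1] states that multiplying a Gaussian density by a log-concave function cannot increase the variance of a linear functional. Applied to each exponential tilt of the conditional law, it gives
$$\mathbb E[e^{\tau(y_k-\mu)}\mid\mathcal F]\le e^{\tau^2\sigma_1^2/2},\qquad\tau\in\mathbb R,\ k\in I .$$
Averaging over $\tau\sim\mathcal N(0,\sigma^{-2})$ yields $\mathbb E[e^{(y_k-\mu)^2/2\sigma^2}\mid\mathcal F]\le(1-\sigma_1^2/\sigma^2)^{-1/2}$. By the inequalities of Jensen and Markov, outside an event of vanishing probability,
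$$|T|\,e^{(\operatorname{av}_T(y)-\mu)^2/2\sigma^2}\le\sum_{k\in I}e^{(y_k-\mu)^2/2\sigma^2}\le N\log N$$
for all nonempty $T\subset I$. The claim follows. ∎

Call a family of configurations *$\epsilon$-regular* if $|\Sigma_{\ell\ell}-\alpha|\le\epsilon$ for all $\ell$, and $|\Sigma_{\ell\ell'}-v|\le\epsilon$ for all $\ell\ne\ell'$.

**Proposition 4.3.** *For every $\epsilon>0$ there is $\delta>0$ such that, for large $N$ and with probability at least $1-e^{-\delta N}$, every pair $\omega^1,\omega^2$ satisfying $\mathcal E^\ell(\omega^\ell)\ge\max\mathcal E^\ell-\delta N$ for $\ell=1,2$ is $\epsilon$-regular.*

This is a lattice gas version of [3, Theorem 2], and it is proved in Section 4.4. It implies that the maximizers of up to $N$ replicas are $\epsilon$-regular w.h.p. In particular $|\eta|/N\to\alpha$ in probability. Lemma 4.2, with $L=1$ and $|T|=1$, then gives
$$\max_k|h_k|\le2\Lambda\quad\text{w.h.p.}\tag{4.4}$$

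### 4.1 Proof of Theorem 2.2(a) and Theorem 2.4

Fix $c\in\{0,1\}$ and put $g=(2c-1)h$. The main estimate shows that many replicas can agree on a set of sites only if the average field on that set is large. It is strong enough to allow a union bound over all sets.

**Lemma 4.4.** *Let $0<\epsilon<\min\{v,(\alpha-v)/2\}$ and $x>0$. Let $T$ be a deterministic set of $n$ sites, with $n$ large, and let $1/\epsilon\le m\le n$. Consider the event that $\eta^1,\dots,\eta^m$ are $\epsilon$-regular and that, for all $\ell\le m$,*
$$\|A^\ell\|\le3,\qquad\eta^\ell\equiv c\text{ on }T,\qquad\operatorname{av}_T(g^\ell)\le x .$$
*For all $\tau\ge0$ and $x'\ge x+3$, this event has probability at most $2\pi^n$, where*
$$\pi=e^{\tau+\tau^2(v+2\epsilon)/2}\left[\exp\left(-\frac{(\tau(v-\epsilon)+x'-x-3)^2}{2(v+\epsilon)}\right)+\operatorname P\big(\sqrt{\alpha-v-2\epsilon}\;\xi>-x'\big)^m\right]$$
*and $\xi$ is a standard Gaussian.*

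*Proof.* On this event, $\eta^\ell$ coincides with the $\zeta^\ell$ of Lemma 4.1. By (4.2), $g_k^\ell-\operatorname{av}_T(g^\ell)\ge-x-2$ for all $k\in T$ and all $\ell$. By Lemma 4.1 it is enough to bound, uniformly over the matrices $\Sigma$ of $\epsilon$-regular families,
$$P_0=\operatorname P\big(Z_k^\ell-\operatorname{av}_T(Z^\ell)\ge-x-2\ \text{ for all }k,\ell\big).$$

The averages $\operatorname{av}_T(Z^\ell)$ are independent of the centered array. They all lie in $[-1,1]$ with probability at least $1-2ne^{-n/2}\ge\frac12$. Put $M_k=m^{-1}\sum_\ell Z_k^\ell$, and let $(Z,M)$ have the law of any $(Z_k,M_k)$. Then
$$P_0\le2\operatorname P\Big(\min_{k,\ell}Z_k^\ell\ge-x-3,\ \sum_{k\in T}M_k\le n\Big)\le2\Big(e^\tau\,\mathbb E\big[e^{-\tau M}\mathbb 1_{\{\min_\ell Z^\ell\ge-x-3\}}\big]\Big)^n .$$
Regularity gives $\operatorname{Var}M\le v+2\epsilon$ and $\operatorname{Cov}(Z^\ell,M)\ge v-\epsilon$. Tilting by $e^{-\tau M}$ shifts $Z^\ell$ by $-\tau\operatorname{Cov}(Z^\ell,M)$. The last expectation is therefore at most
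$$e^{\tau^2(v+2\epsilon)/2}\operatorname P\big(\min_\ell Z^\ell\ge\tau(v-\epsilon)-x-3\big).$$

By Slepian's inequality [13], this probability does not decrease if the covariances are raised while the variances are kept. We may thus replace $Z^\ell$ by
$$\sqrt{v+\epsilon}\;\xi_0+\sqrt{\Sigma_{\ell\ell}-v-\epsilon}\;\xi_\ell,$$
with independent standard Gaussians $\xi_0,\dots,\xi_m$. The event then requires either that all $m$ second terms exceed $-x'$, or that $\sqrt{v+\epsilon}\,\xi_0\ge\tau(v-\epsilon)+x'-x-3$. These two cases give the two terms of $\pi$. ∎

**Lemma 4.5.** *Let $b'\in(0,1)$ and $0<u<\sqrt{2(\alpha-v)b'}$. If $T$ is a $\mathcal Y$-measurable set of $n=\lfloor N^{b'}\rfloor$ sites, then*
$$\operatorname P\big(\eta\equiv c\text{ on }T,\ \operatorname{av}_T(g)\le u\Lambda\big)\to0 .$$

*Proof.* Suppose the probability is at least $\delta>0$ along a subsequence, and take $n$ replicas. With probability at least $\delta/2$, the event occurs for at least $m=\lceil\delta n/2\rceil$ of them. The set $T$ is the same for all replicas. Summing over the possible values of $T$ and over the choices of $m$ replicas, Lemma 4.4 with $x=u\Lambda$ gives
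$$\delta/2-o(1)\le N^n\,2^n\cdot2\pi^n .\tag{4.5}$$

Choose $u'$ with $u<u'<\sqrt{2(\alpha-v)b'}$, and set $x'=u'\Lambda$ and $\tau=K\Lambda$, where $K=3/(u'-u)$. For small $\epsilon$, the second term in the bracket defining $\pi$ is at most $\exp(-N^{c_1})$ for some $c_1>0$. Hence
$$\frac{\log\pi}{\log N}\le\frac{K^2(v+2\epsilon)}2-\frac{(K(v-\epsilon)+u'-u)^2}{2(v+\epsilon)}+o(1).$$
At $\epsilon=0$ the constant on the right is less than $-K(u'-u)=-3$. Thus $\pi\le N^{-2}$ for small fixed $\epsilon$ and large $N$, which contradicts (4.5). ∎

We next show that a rule cannot select many sites with a large average field.

**Lemma 4.6.** *Let $0<d<b<1$ and $u>\sqrt{2v(1-b)}$. If $T$ is a $\mathcal Y$-measurable set of $\lfloor N^b/2\rfloor$ sites, then*
$$\operatorname P\big(\#\{k\in T:\eta_k\ne c\}\le N^d,\ \operatorname{av}_T(g)>u\Lambda\big)\to0 .$$

*Proof.* Let $\kappa_0=\frac12\min\{\alpha,1-\alpha\}$. Let $G$ be the event in the statement, intersected with the event in (4.4) and with $\{\#\{k:\eta_k=c\}\ge\kappa_0N\}$. The last two events hold w.h.p. Suppose that $\operatorname P(G)\ge\delta>0$ along a subsequence.

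Choose $L$ and $\sigma$ so that $v+(\alpha-v)/L<\sigma^2$ and $\sigma\sqrt{2(1-b)}<u$. Let $G^\ell$ be the event $G$ for replica $\ell$, and let $I=\{k:\eta_k^1=\dots=\eta_k^L=c\}$. Conditional independence and Jensen's inequality give
$$\mathbb E\big[|I|\,\mathbb 1_{G^1\cap\dots\cap G^L}\big]=\sum_k\mathbb E\big[\operatorname P(G,\ \eta_k=c\mid\mathcal Y)^L\big]\ge N(\kappa_0\delta)^L=:2\kappa N .$$
So with probability at least $\kappa$, all the $G^\ell$ occur and $|I|\ge\kappa N$.

On this event $|T\setminus I|\le LN^d=o(|T|)$. The vector $y=L^{-1}\sum_\ell g^\ell$ has entries bounded by $2\Lambda$, so $\operatorname{av}_{T\cap I}(y)\ge(u-o(1))\Lambda$.

Now apply Lemma 4.2 to $y$, with $S$ the set of all sites. By Proposition 4.3, the sum $\sum\Sigma_{\ell\ell'}(x)$ converges in probability to $v+(\alpha-v)/L$. Outside an event of vanishing probability we obtain $\operatorname{av}_{T\cap I}(y)\le(\sigma\sqrt{2(1-b)}+o(1))\Lambda$, a contradiction. ∎

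*Proof of Theorem 2.2(a).* We have $0<d<b$, and we may assume $\varepsilon<d$. A rule that fixes $\lfloor N^b\rfloor$ variables uses one of the two values at least $\lfloor N^b/2\rfloor$ times. It therefore suffices to fix $c$ and a $\mathcal Y$-measurable set $T$ of this size, and to show that
$$G=\big\{\#\{k\in T:\eta_k\ne c\}\le N^{d-\varepsilon}\big\}$$
has vanishing probability.

Set $b'=b-d+\varepsilon/2\in(0,b)$. Since $b-d=\theta(1-b)/(1-\theta)$ and $v=\alpha\theta$, we can choose $u_0,u_1$ with
$$\sqrt{2v(1-b)}<u_0<u_1<\sqrt{2(\alpha-v)b'} .$$
Let $T'$ be a uniformly random subset of $T$ of size $\lfloor N^{b'}\rfloor$, and include the extra randomness in $\mathcal Y$. On $G$, outside an event of vanishing probability, the following hold.

- By Lemma 4.6, $\operatorname{av}_T(g)\le u_0\Lambda$.
- By (4.4) and Chebyshev's inequality, $|\operatorname{av}_{T'}(g)-\operatorname{av}_T(g)|\le1$.
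- We have $\eta\equiv c$ on $T'$, because the conditional expected number of exceptions is $O(N^{-\varepsilon/2})$.

Lemma 4.5, applied to $T'$ and $u_1$, now gives $\operatorname P(G)\to0$. ∎

*Proof of Theorem 2.4.* Let $n=\lfloor\lambda N/4\rfloor$. As above, fix $c$ and a $\mathcal Y$-measurable set $T$ of $2n$ sites. In Lemma 4.4 fix an admissible $\epsilon$, and take $x=7/\sqrt\lambda$ and $\tau=0$. Choose first $x'$ and then $m$, both independent of $N$, so that $\pi\le\lambda/20$.

Let $\delta_N$ be the probability that $\eta$ differs from $c$ on at most $n/m$ sites of $T$. By Jensen's inequality, this happens for all of $m$ replicas with probability at least $\delta_N^m$. In that case they all equal $c$ on some set $T'$ of $n$ sites. When $\|A^\ell\|\le3$ we have $\operatorname{av}_{T'}(g^\ell)\le3\sqrt{N/n}\le x$. Hence
$$\delta_N^m\le o(1)+2\binom Nn\pi^n\le o(1)+2\,(eN\pi/n)^n\to0 .$$
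The theorem follows with $c_0=\lambda/(5m)$. ∎

### 4.2 Proof of Theorem 2.2(b) and of the corollaries

For any $\epsilon>0$ we construct a deterministic set $S$ of linear size and a vector of scores $s$ available to the rule. They have the following two properties w.h.p.

1. The $\lfloor N^b\rfloor$ largest scores on $S$ are at least $(\sqrt{2v(1-b)}-\epsilon)\Lambda$.
2. The vector $y=s-\theta h$ has the form required in Lemma 4.2, with $\sum\Sigma_{\ell\ell'}(x)\le v(1-\theta)+\epsilon$.

The rule assigns the value $1$ to the $\lfloor N^b\rfloor$ sites of $S$ with the largest scores.

Assume these properties. The set $T$ of errors is contained in $I=\{k\in S:\eta_k=0\}$. The coordinates of $\eta$ are exchangeable, so $|I|\ge(1-\alpha)|S|/2$ w.h.p. By (4.2), $y_k\ge s_k-2$ on $T$. If $T$ is nonempty, Lemma 4.2 gives, w.h.p.,
$$\sqrt{2v(1-b)}-\epsilon-o(1)\le\sqrt{v(1-\theta)+2\epsilon}\;\sqrt{2\Big(1-\frac{\log|T|}{\log N}\Big)} .$$
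Since $d=1-(1-b)/(1-\theta)$, this implies $|T|\le N^{d+\varepsilon}$ when $\epsilon$ is small enough. It remains to construct the scores. We use the fact that the $\lfloor N^b\rfloor$-th largest of $\Theta(N)$ independent standard Gaussians is $(\sqrt{2(1-b)}+o(1))\Lambda$ w.h.p.

*The case $t=0$.* Here $\theta=\alpha$ and $v=\alpha^2$. Let $S$ contain all sites and let $s=\alpha r$. The vector $r$ has the law of $(\xi_k+\xi_0/\sqrt N)_k$, with independent standard Gaussians $\xi_k$, which gives property 1. Moreover $y=\alpha A(\mathbf 1-\eta)$ and $\alpha^2\|\mathbf 1-\eta\|^2/N\to v(1-\theta)$ in probability, which gives property 2.

*The case $t>0$.* As in sample persistence methods [8], the rule combines several auxiliary solutions. Let $S=\{1,\dots,\lfloor\kappa N\rfloor\}$. Starting from $A_0$, the rule simulates $L$ replicas. It computes the maximizer $\zeta^\ell$ of $\mathcal E^\ell$ among configurations vanishing on $S$, and sets
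$$s=\frac1L\sum_{\ell\le L}A^\ell\zeta^\ell .$$
Together with the true matrix $A$, the simulated matrices have the joint law of $L+1$ replicas.

By (4.1), $\mathcal E^\ell(\zeta^\ell)\ge\max\mathcal E^\ell-3\sqrt\kappa N$ w.h.p. Given $\epsilon'>0$, Proposition 4.3 shows that $\eta,\zeta^1,\dots,\zeta^L$ are $\epsilon'$-regular w.h.p., provided $\kappa$ is small. For $y=s-\theta A\eta$ we then have
$$\sum\Sigma_{\ell\ell'}(x)\le v+\frac{\alpha-v}L-2\theta v+\theta^2\alpha+4\epsilon'=v(1-\theta)+\frac{\alpha-v}L+4\epsilon' .$$
This is property 2 for large $L$ and small $\epsilon'$.

By Lemma 4.1, conditionally on the $\zeta^\ell$, the variables $s_k-\operatorname{av}_S(s)$, $k\in S$, have the law of independent Gaussians minus their average. Their common variance is at least $v-\epsilon'$ w.h.p. Also $|\operatorname{av}_S(s)|\le3\sqrt{N/|S|}=O(1)$ w.h.p. This gives property 1. ∎

*Proof of Corollary 2.3.* The upper bound on $D_N(b)$ is the case $t=0$ above, and the lower bound is Theorem 2.2(a). For the smallest row sums, assign the value $0$. The errors then lie in $I=\{k:\eta_k=1\}$, where $y_k\le s_k+2$. The same argument applies, since Lemma 4.2 is two-sided. ∎

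*Proof of Corollary 2.5.* We may assume that $b=\theta_*+\varepsilon<1$. Choose $t<1$ so that $\varphi=\arccos\sqrt t$ satisfies $K\varphi\le\delta/4$. Following Maurey and Pisier [12], join $J$ to $Y$ by the path $J\cos z+J'\sin z$, $0\le z\le\varphi$. At each $z$, the velocity is a standard Gaussian independent of the position. Jensen's inequality then gives
$$\mathbb E\,e^{\tau(s_k(Y)-s_k(J))}\le e^{\tau^2K^2\varphi^2/2},\qquad\tau\in\mathbb R .$$
Hence $\max_k|s_k(Y)-s_k(J)|\le\delta\Lambda/2$ w.h.p.

If (i) and (ii) also hold, the rule that assigns $1$ to the $\lfloor N^b\rfloor$ sites with the largest $s_k(Y)$ makes no error. Since $b>\theta(t)$, this has vanishing probability by Theorem 2.2(a). ∎

### 4.3 Proof of Lemma 3.1 and Theorem 2.2(c)

By (F1), (4.1) and Gaussian concentration,
$$\frac1N\,\mathbb E\max_{|\omega|=\lfloor aN\rfloor}\mathcal E(\omega)\longrightarrow e(a)\quad\text{uniformly in }a.\tag{4.6}$$
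Moreover $e$ is nonnegative and extends continuously to $[0,1]$, with $e(0)=e(1)=0$. It is not identically zero. Indeed, occupy the first half of the sites, and then each remaining site whose total coupling with that half is positive. The expected energy is of order $N$.

The substitution $x=\sqrt a\,z$, $\gamma(s)=a^{-1/2}\gamma_1(s/a)$ and Brownian scaling give
$$\frac{e(a)}{\sqrt a}=\inf_{\gamma_1\in\mathcal U_1,\ z\in\mathbb R}\Big\{\Phi_{\gamma_1}(0,z)-a\Big(z+\frac12\int_0^1s\gamma_1(s)\,ds\Big)\Big\},$$
where $\Phi_{\gamma_1}$ is defined on $[0,1]$. The right side is an infimum of affine functions of $a$, so it is concave, and hence positive on $(0,1)$. Thus $\log e$ is strictly concave and $e$ has a unique maximizer $\alpha$.

Write $\Phi=\Phi_\gamma$. Optimality in $x$ gives $p(0,x_*)=\alpha$. To use optimality in $\gamma$, let $\tilde\gamma\in\mathcal U_\alpha$ and $X_s=x_*+B_s+\int_0^s\tilde\gamma w$. Apply Itô's formula up to time $\alpha-\delta$ and let $\delta\to0$. By (F2),
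$$\mathbb E(X_\alpha)_+=\Phi(0,x_*)+\mathbb E\int_0^\alpha\Big(\tilde\gamma\,w\,p(s,X_s)-\frac\gamma2\,p(s,X_s)^2\Big)ds .$$
Since $wp-w^2/2\le p^2/2$, definition (3.1) yields
$$0\le\mathcal P_\alpha(\tilde\gamma,x_*)-\mathcal P_\alpha(\gamma,x_*)\le\sup_w\frac12\int_0^\alpha(\tilde\gamma-\gamma)\big(\mathbb E\,p(s,X_s)^2-s\big)\,ds .\tag{4.7}$$

Suppose that $\gamma\equiv0$. Then $p(s,x)=\operatorname P(x+B_{\alpha-s}>0)$. The variable $p_s=p(s,x_*+B_s)$ has mean $\alpha$, and $\mathbb E[p_s(1-p_s)]\ge c_1\sqrt{\alpha-s}$ for $s$ near $\alpha$. Hence $\mathbb Ep_s^2<s$ on some interval $[s_0,\alpha)$. For small $\delta>0$, the choice $\tilde\gamma=\delta\mathbb 1_{[s_0,\alpha)}$ contradicts (4.7). Therefore $q_*<\alpha$.

Next take $\tilde\gamma=\gamma\mathbb 1_{[q_*+\delta,\alpha)}$. Then $X_s=x_*+B_s$ up to time $q_*+\delta$. Letting $\delta\to0$ in (4.7) gives, by continuity,
$$\mathbb E\,p(q_*,x_*+B_{q_*})^2\le q_* .$$
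On $[0,q_*]$ the equation in (F2) is the backward heat equation, so $\mathbb E\,p(q_*,x_*+B_{q_*})=\alpha$. In particular $q_*\ge\alpha^2>0$.

By (3.1), $\Phi(s,x)-x_+$ is bounded. Convexity then implies
$$p(s,x)\to0\ \text{ as }x\to-\infty,\qquad p(s,x)\to1\ \text{ as }x\to+\infty,\qquad\text{uniformly in }s.\tag{4.8}$$
So $p(q_*,\cdot)$ is not constant. Its Hermite expansion shows that $\psi$ is a nonconstant power series with nonnegative coefficients. Thus $\psi$ is convex and strictly increasing, and
$$\alpha^2=\psi(0)<\psi(q_*)\le q_* .$$

Set
$$\chi(u)=(1-t)\alpha^2+tu,\qquad G_t(u)=\psi(\chi(u))-u .$$
The function $G_t$ is convex on $[0,q_*]$, with $G_t(\alpha^2)>0$ and $G_t(q_*)<0$. It therefore has exactly one zero $q(t)$, which lies in $(\alpha^2,q_*)$. For $u>\alpha^2$, the value $G_t(u)$ increases with $t$, and so $q(t)$ does too. This proves Lemma 3.1.

By (3.4), $\theta$ is strictly increasing, $\theta(0)=\alpha$, and $\theta(t)\le q_*/\alpha<1$ for all $t$. This is Theorem 2.2(c). ∎

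### 4.4 Proof of Proposition 4.3

By (4.6), the uniqueness of $\alpha$ and Gaussian concentration, all nearly optimal configurations have density close to $\alpha$, outside an event of exponentially small probability. This proves the proposition for $t=0$.

Let $0<t<1$. Following the strategy of [3], we use the Guerra–Talagrand bound to exclude every overlap other than $q(t)$. For $u\in[0,\alpha]$ set
$$M(u)=\lim_{\epsilon\to0}\limsup_{N\to\infty}\frac1N\,\mathbb E\max\big(\mathcal E^1(\omega^1)+\mathcal E^2(\omega^2)\big).$$
The maximum is over pairs whose densities are within $\epsilon$ of $\alpha$ and whose overlap $\langle\omega^1,\omega^2\rangle/N$ is within $\epsilon$ of $u$. It is $-\infty$ if there is no such pair. We will show that
$$M(u)<2e(\alpha)\quad\text{for all }u\ne q(t).\tag{4.9}$$
Compactness and Gaussian concentration then show that all nearly optimal pairs have overlap close to $q(t)$, again outside an event of exponentially small probability. Since $v=\chi(q(t))$, the proposition follows.

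*The bound.* Let $R$ be continuous and piecewise linear on $[q_*,\alpha]$, with
$$\rho:=R'\in\{-1,0,1\},\qquad|R(s)|\le s,\qquad R(\alpha)=u .$$
Let $\tilde\gamma\in\mathcal U_\alpha$ vanish on $[0,q_*)$. Let $C(s)$ be the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $t\rho(s)$. For a progressively measurable control $w$ with values in $[0,1]^2$, set
$$dX_s=\tilde\gamma\,Cw\,ds+C^{1/2}d\mathbf B_s,\qquad q_*\le s\le\alpha .$$
Here $\mathbf B$ is a planar Brownian motion, and $X_{q_*}$ is an independent Gaussian vector with means $x_*$, variances $q_*$ and covariance $\chi(R(q_*))$. Then
$$M(u)\le\sup_w\mathbb E\Big[(X^1_\alpha)_++(X^2_\alpha)_+-\frac12\int_{q_*}^\alpha\tilde\gamma\langle w,Cw\rangle\Big]-2\alpha x_*-\int_{q_*}^\alpha\tilde\gamma\,(s+tR\rho)\,ds .\tag{4.10}$$

This is the bound of [14, Chapter 14 and Section 15.7]. We verify that the interpolation applies here. The right side is Lipschitz in $\tilde\gamma$ for the $L^1$ norm. We may therefore take $\tilde\gamma$ to be a step function with positive, strictly increasing values on $[q_*,\alpha)$, such that $\rho$ is constant on each step.

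Up to $O(\epsilon N)$, the covariance of $\mathcal E^i(\omega)$ and $\mathcal E^j(\omega')$ is $N\xi_{ij}(\langle\omega,\omega'\rangle/N)$, where
$$\xi_{11}(z)=\xi_{22}(z)=\frac{z^2}2,\qquad\xi_{12}(z)=\xi_{21}(z)=\frac{z^2-(1-t)(z-\alpha^2)^2}2 .$$
Note that $\xi_{12}'=\chi$ and $\xi_{12}''=t$. Set $Q_{11}=Q_{22}=s$ and $Q_{12}=Q_{21}=R(s)$.

For $\beta>\max\tilde\gamma$, take the Ruelle cascade whose parameters are the values of $\tilde\gamma/\beta$. On its leaves $\nu$ define independent centered Gaussian processes $z_k(\nu)\in\mathbb R^2$, $k\le N$, and $y(\nu)$. For leaves branching at time $s$, their covariances are $(\xi_{ij}'(Q_{ij}(s)))_{i,j}$ and $s^2+tR(s)^2$, respectively. These processes exist because $C$ is positive definite, $|R(s)|\le s$ and $\alpha^2<q_*$. Compare
$$\mathcal E^1(\omega^1)+\mathcal E^2(\omega^2)+\sqrt N\,y(\nu)\qquad\text{with}\qquad\sum_k\big(\omega_k^1z_k^1(\nu)+\omega_k^2z_k^2(\nu)\big).$$
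For two pairs of configurations with mutual overlaps $R_{ij}$, the first covariance minus the second equals
$$\frac N2\sum_{i,j}\xi_{ij}''\,\big(R_{ij}-Q_{ij}(s)\big)^2,$$
up to an additive constant and $O(\epsilon N)$. This expression is nonnegative, and it is $O(\epsilon N)$ on the diagonal. By Gaussian interpolation, the free energy per site of the first process is at most that of the second, plus $O(\beta\epsilon)$.

Both free energies are evaluated by the cascade formula [11, Theorem 2.9]. The term $y$ contributes $\int\tilde\gamma(s+tR\rho)$. In the second process, add $x_*(|\omega^1|+|\omega^2|-2\alpha N)=O(\epsilon N)$ and drop the constraints. Letting $N\to\infty$, $\epsilon\to0$ and $\beta\to\infty$, in this order, gives
$$M(u)\le\mathbb E\Psi(q_*,X_{q_*})-2\alpha x_*-\int_{q_*}^\alpha\tilde\gamma\,(s+tR\rho)\,ds .$$
Here $\Psi$ is the Cole–Hopf solution of
$$\partial_s\Psi+\tfrac12\big(\operatorname{tr}(C\nabla^2\Psi)+\tilde\gamma\langle\nabla\Psi,C\nabla\Psi\rangle\big)=0,\qquad\Psi(\alpha,x)=(x_1)_++(x_2)_+ .$$
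Itô's formula with the control $w=\nabla\Psi\in[0,1]^2$ now gives (4.10).

*Comparison with $2e(\alpha)$.* Write $p_i=p(s,X_s^i)$ and $\mathbf p=(p_1,p_2)$. Apply Itô's formula to $\Phi(s,X^1_s)+\Phi(s,X^2_s)$, as in the derivation of (4.7). We have $\mathbb E\Phi(q_*,X^i_{q_*})=\Phi(0,x_*)$ and $\langle\mathbf p,Cw\rangle-\frac12\langle w,Cw\rangle\le\frac12\langle\mathbf p,C\mathbf p\rangle$. Therefore (4.10) implies
$$M(u)-2e(\alpha)\le\sup_w\int_{q_*}^\alpha\Big\{\tilde\gamma\Big[\tfrac12\mathbb E\langle\mathbf p,C\mathbf p\rangle-s-tR\rho\Big]-\gamma\Big[\tfrac12\mathbb E\|\mathbf p\|^2-s\Big]\Big\}ds .\tag{4.11}$$
Recall that $\gamma>0$ on $(q_*,\alpha)$.

*The case $u>q_*$.* Take $R(s)=\min\{s,u\}$. Let $\tilde\gamma=\gamma/(1+t)$ on $[q_*,u)$ and $\tilde\gamma=\gamma$ afterwards. The right side of (4.11) becomes
$$-\frac t{2(1+t)}\,\inf_w\int_{q_*}^u\gamma\;\mathbb E(p_1-p_2)^2\,ds .$$
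The Gaussian part of $X_s$ is nondegenerate, uniformly in $s$, and the total drift of each coordinate is at most $2\int\gamma$. By (4.8), the probability that $p_1>3/4$ and $p_2<1/4$ is bounded away from zero, uniformly in $s$ and $w$. This gives (4.9).

*The case $u\le q_*$, $u\ne q(t)$.* Here $G_t(u)\ne0$. Let $\varsigma\in\{-1,1\}$ be the opposite of its sign. Take $\tilde\gamma=\gamma$, with $\rho=\varsigma$ on $[q_*,q_*+\delta)$ and $R=u$ afterwards. The condition $|R(s)|\le s$ holds for small $\delta$. This includes $u=q_*$, because then $\varsigma=1$. The right side of (4.11) becomes
$$\sup_w\ t\varsigma\int_{q_*}^{q_*+\delta}\gamma\,\big(\mathbb E[p_1p_2]-R(s)\big)\,ds .$$
As $\delta\to0$, the expression $\mathbb E[p_1p_2]-R(s)$ tends to $\psi(\chi(u))-u=G_t(u)$, uniformly in $w$ and in $s\in[q_*,q_*+\delta]$. The supremum is therefore negative for small $\delta$. This proves (4.9) and the proposition. ∎

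## 5 Conclusions and open problems

For Gaussian QUBO, the part of the optimizer that can be identified without error from row sums and noisy coefficients has size $N^{\theta+o(1)}$, with $\alpha\le\theta\le\theta_*<1$. At moderate sizes such a power is hard to tell from a positive fraction. For $N=4096$, a size used in [6], $N^{0.624}$ is about $180$, or more than four per cent of the sites.

The proofs use the Gaussian law in an essential way. Because the exponent is governed by rare rows, it would be interesting to know which tail conditions make it universal, and whether it persists under dilution.

For $t>0$ our matching rule is not efficient. We do not know whether a polynomial time rule attains $\theta(t)$.

Finally, the noise level is independent of $N$ throughout. It remains to find how fast $1-t$ must vanish for the exponent to exceed $\theta_*$.
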